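# Opacity Enforcing Supervisory Control with Supervisors Known up to a Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a supervisor must remain unknown for a finite discrete-event system to be opaque. The intruder knows the supervisor except for a key, of which $b+\lfloor rn\rfloor$ bits may influence the first $n$ observations. An empty key gives the a priori known setting, and a sufficiently large budget gives the a priori unknown setting of Cui, Ma, Giua and Yin. We prove that, for every given initial length $b$, the least rate $r$ at which opacity can be enforced is computable to any precision. A rate arbitrarily close to it is achieved with a finite-state deployed supervisor, which we synthesize. The result allows arbitrary observable and controllable event sets and regular safety specifications. Control decisions may be observation-triggered, decision-triggered or hidden. When the secret is an operating mode observed by the supervisor, the optimum is exactly the rate of private randomness that a fully public supervisor needs. The approximation cannot be made exact: whether the optimal rate is zero is undecidable, even for these plants.

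## I. Introduction

### A. Motivations

A controlled system is opaque if everything an intruder sees has a non-secret explanation. Which explanations are available depends on which supervisors the intruder considers possible. An opacity guarantee therefore rests on an assumption about the intruder's ignorance, and a designer should know how strong that assumption is.

The question is particularly important when control decisions are visible. If they are hidden, the single hypothesis that nothing is disabled explains every string of the plant. If they are visible, an explanation must also reproduce the decisions. The number of hypotheses needed can then grow exponentially with the length of the run. We determine the least possible rate of this growth.

### B. Status and Challenges in Opacity Supervisory Control

**Unknown supervisors.** Tong et al. [3] solved the control problem for an intruder that reasons with the open-loop plant. Cui, Ma, Giua and Yin [1] let the intruder read the decisions online while regarding every supervisor as possible. Their work is our starting point and the closest to ours. Both settings permit incomparable observations, because the set of hypotheses is independent of the design.

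**Known supervisors.** When the policy is public, synthesis procedures exist under restrictions on the event sets [4], [5]. Xie, Yin and Li [6] showed that nondeterministic decisions add power, in a model with equal observations and no limit on randomness. Eavesdropping on commands is also considered in [7], and privacy in reactive synthesis in [8]. The survey [2] lists solvability under incomparable observations as a long-standing challenge.

Limiting the intruder's ignorance brings back the difficulty of the known setting. The supervisor and its explanations must be designed together, both may use unbounded memory, and neither sees everything the intruder sees. Unless every observation triggers a visible decision, an explanation can also be arbitrarily longer or shorter than the run it explains.

### C. Our Results and Contributions

Let $\rho(b)$ be the infimum of the feasible key rates with $b$ initial bits. We consider finite plants and regular safety specifications, with no relation assumed between the event sets. Unless stated otherwise, the results hold for all three treatments of control decisions.

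- **Synthesis with arbitrarily small slack** (Theorem 1). Given $b$, a rational $r$ and a tolerance, an algorithm either proves that rate $r$ is infeasible, whatever memory is used, or constructs a solution whose rate exceeds $r$ by at most the tolerance. The deployed supervisor is finite-state.
- **Computability of the optimum** (Theorem 2). One can decide whether $\rho(b)$ is finite and compute it to any precision. For observation-triggered decisions an explicit finite horizon suffices (Theorem 3).
- **Public supervisors** (Theorem 4). Suppose that the secret is an initial mode observed by the supervisor. Then the key can be drawn at random and the whole design published, and $\rho(b)$ is the least rate of private randomness required.
- **Limits** (Theorem 5). Whether $\rho(b)=0$ is undecidable, even with an observed secret mode and a specification that only fixes the sensors and the initial decision and requires a choice between two events. If the mode is not observed and every key must give opacity, feasibility is undecidable at every budget.

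As in [1], our general problem asks for opacity of the deployed supervisor only. We do not settle whether $\inf_b\rho(b)$ is computable.

The main idea is that a small surplus of key, saved over a long history, is enough to name any much shorter history. An explanation can therefore restart from the shorter one. This makes the sets of available explanations so well ordered that every solution can be folded into a finite certificate.

Several ingredients come from earlier work. Measuring secrecy by key length goes back to Shannon [9], and an explanation uses its key much as an online algorithm uses advice [10]. Pairing a search for refutations with a search for slightly perturbed solutions is familiar from robust verification [11]. Well-quasi-orders are used for partially observed games with fixed initial credit in [12]. Our finite safety game follows the information-state construction of [1], and our undecidability proof adapts the consensus games of [14].

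### D. Organization

Section II fixes the model and Section III states the problem. Section IV introduces the explanation automaton. Section V gives the algorithm and its correctness proof. Section VI treats public supervisors and undecidability, and Section VII concludes.

## II. Preliminaries

### A. System Model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and secret states $X_S\subseteq X$. We abbreviate $\delta(x_0,s)$ to $\delta(s)$ and write $\epsilon$ for the empty string.

The sets $\Sigma_c,\Sigma_o,\Sigma_a\subseteq\Sigma$ contain the controllable events, the events seen by the deployed supervisor, and the events seen by the intruder. They are arbitrary. The natural projections onto the last two are $P_o$ and $P_a$. The control decisions form the set
$$\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\}.$$

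### B. Supervisors and Specifications

The intruder may be uncertain about the sensors. A *supervisor* therefore consists of a sensor set $\Sigma_S\subseteq\Sigma$ and a map $S:\Sigma_S^*\to\Gamma$. Its closed-loop language $\mathcal L(S/G)$ is defined as usual. Its *record* on $\alpha=\sigma_1\cdots\sigma_n$ is
$$(\Sigma_S,S(\epsilon))\,(\sigma_1,S(\sigma_1))\cdots(\sigma_n,S(\alpha)).$$

A *specification* is a finite deterministic automaton with a partial transition function. A supervisor *satisfies* it if the automaton can read all its records. A specification can prescribe the sensors. By tracking state estimates, it can also forbid bad states or deadlock.

We keep specifications in the following normal form. The initial state has no incoming transition. Every other state $w$ remembers the sensor set $\Sigma_w$ and the latest decision $\gamma_w$. For each $\sigma\in\Sigma_w$, some pair $(\sigma,\gamma)$ can be read at $w$, and we fix one such $\gamma$ as the *default*. This form is obtained by refining states and repeatedly deleting those that violate the last condition. The satisfying supervisors are unchanged.

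### C. Information-Flow

We consider three mechanisms, the first two of which are from [1].

- *Observation-triggered:* the intruder sees the initial decision and the decision following each event in $\Sigma_S$.
- *Decision-triggered:* it sees the initial decision and each decision that differs from its predecessor.
- *Hidden:* it sees no decisions.

The *flow* $F_S(s)$ of $s\in\mathcal L(S/G)$ starts with $(\epsilon,S(\epsilon))$, unless decisions are hidden. Each event $\sigma$ then contributes $(P_a(\sigma),d)$, where $d$ is the decision that becomes visible, or $\epsilon$ if none does. Pairs $(\epsilon,\epsilon)$ are erased. Thus $|F_S(s)|\le |s|+1$.

### D. A Finiteness Fact

Order $\mathbb N^k$ componentwise. By Dickson's lemma, every upward-closed subset has finitely many minimal elements, so there is no infinite strictly ascending chain of such subsets. Maclagan [13, Theorem 1.2] proved that they also contain no infinite antichain under inclusion. Taking maximal members gives the following.

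**Fact 1.** Every family of upward-closed subsets of $\mathbb N^k$ has a finite subfamily such that each member of the family is contained in a member of the subfamily.

## III. Opacity with Supervisors Known up to a Key

An *instance* consists of the data above, a mechanism, and two specifications. The specification $\mathcal H$ describes what the intruder takes for granted, and may impose nothing. The specification $\mathcal R$ describes what the deployed supervisor must satisfy. We assume that $\mathcal R$ prescribes the sensors $\Sigma_o$ and implies $\mathcal H$.

**Definition 1 (Opacity against a Set of Hypotheses).** For a set $\mathcal K$ of supervisors and a flow $f$, let
$$\mathcal E_{\mathcal K}(f)=\{\delta(t): S'\in\mathcal K,\ t\in\mathcal L(S'/G),\ F_{S'}(t)=f\}.$$
A supervisor $S\in\mathcal K$ is *opaque against* $\mathcal K$ if $\mathcal E_{\mathcal K}(F_S(s))\not\subseteq X_S$ for all $s\in\mathcal L(S/G)$.

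**Definition 2 (Keyed Supervisor).** Let $b\in\mathbb N$ and $r\ge0$. A *keyed supervisor with budget* $(b,r)$ is a family $\mathcal S=(S_\kappa)_{\kappa\in\{0,1\}^\omega}$ of supervisors satisfying $\mathcal H$ such that:

1. the sensor set of $S_\kappa$ depends only on the first $b$ bits of $\kappa$;
2. $S_\kappa(\alpha)$ depends only on $\alpha$ and the first $b+\lfloor r|\alpha|\rfloor$ bits of $\kappa$.

Keys can be relabeled by bitwise addition of a fixed sequence, so we denote the deployed key by $\mathbf 0$. The intruder considers all keys possible.

**Problem 1 (Opacity under a Key Budget).** Find a keyed supervisor $\mathcal S$ with budget $(b,r)$ such that $S_{\mathbf 0}$ satisfies $\mathcal R$ and is opaque against $\mathcal S$.

The budget is *feasible* if a solution exists. We put
$$\rho(b)=\inf\{r:(b,r)\text{ is feasible}\},\qquad \inf\emptyset=\infty.$$

Budget $(0,0)$ is the a priori known setting. The next proposition identifies the other extreme.

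**Proposition 1.**

1. If $(b,r)$ is feasible for some $r$, then $(b,|\Sigma_c|)$ is feasible.
2. For $b\ge|\Sigma|+|\Sigma_c|$, we have $\rho(b)<\infty$ if and only if some supervisor satisfying $\mathcal R$ is opaque against the set of all supervisors satisfying $\mathcal H$.

*Proof.* See the Appendix. ∎

When decisions are visible, $\mathcal H$ imposes nothing and $\mathcal R$ only prescribes the sensors, the condition in part 2 is solvability of the problem of [1].

Ignorance need not arise from a key. However, any set of hypotheses can be indexed by one at almost no cost. The *depth-$n$ restriction* of a supervisor consists of its sensor set and its decisions on observations of length at most $n$.

**Proposition 2.** Let $\mathcal K$ be a set of supervisors satisfying $\mathcal H$, with at most $2^{b+rn}$ distinct depth-$n$ restrictions for every $n$. Suppose that some $S\in\mathcal K$ satisfies $\mathcal R$ and is opaque against $\mathcal K$. Then, for every $\eta>0$, the budget $(b',r+\eta)$ is feasible, where
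$$b'=b+\left\lceil\log_2\frac{2}{1-2^{-\eta}}\right\rceil.$$

*Proof.* See the Appendix. ∎

**Example 1 (A Positive Key Rate).** An initial event $e_s$ or $e_c$ selects a secret mode or a cover mode. In the secret mode, each round is $u_ic_i$ with $i\in\{1,2,3,4\}$. In the cover mode, each round is $u_ic_j$ with $i\in\{1,2\}$ and $j\in\{1,2,3,4\}$. Let
$$\Sigma_o=\{e_s,e_c,u_1,\dots,u_4\},\qquad \Sigma_a=\Sigma_c=\{c_1,\dots,c_4\}.$$
Both specifications prescribe these sensors, forbid deadlock, and require each decision to enable exactly one $c_j$, initially $c_1$.

In $k$ rounds the secret mode produces all $4^k$ words over $\Sigma_a$. Under a fixed key, the cover mode produces at most $2^k$. Opacity thus requires $b+r(k+1)+k\ge2k$ for every $k$, so $r\ge1$.

Conversely, enable $c_1$ after either mode event. In the cover mode, answer $u_i$ by $c_{i+2t}$, where $t$ is the newest key bit. This reproduces every secret flow. Hence $\rho(b)=1$ for all $b$ and all three mechanisms. The instance is solvable with an a priori unknown supervisor, but no finite set of hypotheses protects it.

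## IV. Information Structures for Keyed Supervisors

Fix $b$, a rational $r\ge0$, and a positive integer $D$ with $rD\in\mathbb N$. The permitted surplus of key will be $1/D$ bits per observation. Let $W$ be the set of non-initial states of $\mathcal H$.

### A. Moves and Tables

A *configuration* is a pair $(x,w)\in X\times W$. A *move* on an event $\sigma\in\gamma_w$ with $\delta(x,\sigma)$ defined leads to $(\delta(x,\sigma),w')$ in one of two ways.

- If $\sigma\notin\Sigma_w$, then $w'=w$.
- If $\sigma\in\Sigma_w$, then $\mathcal H$ has a transition from $w$ to $w'$ on $(\sigma,\gamma_{w'})$. We call the move *observed*.

The *output* of a move is its contribution to the flow. A configuration is *idle* if it lies on a closed walk that has empty output and contains an observed move. We fix one such *idle cycle* for each idle configuration. Under observation-triggered issuance there are none.

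A *table* $T$ of depth $N\in\mathbb N\cup\{\infty\}$ is the restriction of a keyed supervisor with budget $(b,r)$ to observations of length at most $N$. We write $T|_n$ for its restriction to depth $n$. The tables of a given finite depth form a finite set. They can be enumerated, because any partial assignment permitted by $\mathcal H$ extends by defaults.

A *history* of length $n\le N$ is a pair $\zeta=(\kappa,\alpha)$, where $\kappa$ is a string of $b+\lfloor rn\rfloor$ bits and $\alpha$ is a string of $n$ events from the sensor set selected by $\kappa$. Let $w(\zeta)$ be the state of $\mathcal H$ after the corresponding record. A *$\sigma$-extension* of $\zeta$ is a history $(\kappa\kappa',\alpha\sigma)$.

### B. The Explanation Automaton

The surplus bits will carry instructions $\mathsf{jump}(\lambda,\zeta)$, $\mathsf{free}(\lambda,x)$ and $\mathsf{stop}$, where $\lambda\ge1$ is an integer. Fix a prefix-free binary code whose words all begin with 1 and have lengths at most
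$$2\log_2\lambda+c(|\zeta|+1),\qquad 2\log_2\lambda+c,\qquad c,$$
respectively. A standard self-delimiting encoding achieves this with a computable $c$ depending only on $b,r,|\Sigma|,|X|$. Choose an integer $M\ge2D$ such that
$$2\log_2\lambda+\frac{c\lambda}{M}\le\frac{\lambda}{2D}\qquad\text{for all }\lambda\ge M.\tag{1}$$
A value $M=O(D(c+\log 2D))$ suffices.

**Definition 3 (Explanation Automaton).** The nondeterministic automaton $\mathfrak A_T$ has *history states* $(x,\zeta)$ and *free states* $(x,w)^\star$. These *lie over* the configurations $(x,w(\zeta))$ and $(x,w)$, respectively. The initial states are the $(x_0,\zeta)$ with $|\zeta|=0$. A state is accepting if $x\notin X_S$. The transitions are as follows.

- **T1 (Run).** For $\sigma\in\gamma_{w(\zeta)}$ with $\delta(x,\sigma)$ defined, go from $(x,\zeta)$ to $(\delta(x,\sigma),\zeta')$. Here $\zeta'=\zeta$ if $\sigma\notin\Sigma_{w(\zeta)}$, and otherwise $\zeta'$ is any $\sigma$-extension of $\zeta$. The output is that of the underlying move.
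- **T2 (Jump).** Go from $(x,\zeta)$ to $(x,\zeta')$ with empty output if
$$w(\zeta)=w(\zeta'),\qquad |\zeta|\equiv|\zeta'|\pmod D,\qquad |\zeta|\ge M(|\zeta'|+1).$$
- **T3 (Release).** Go from $(x,\zeta)$ to $(x,w(\zeta))^\star$ with empty output if $|\zeta|\ge M$ and $(x,w(\zeta))$ is idle.
- **T4 (Free motion).** Every move is a transition between free states, with its own output. In addition, $(x,w)^\star$ goes with empty output to every history state over $(x,w)$.

The flow of a path from an initial state $(x_0,\zeta)$ consists of $(\epsilon,\gamma_{w(\zeta)})$, omitted if decisions are hidden, followed by the outputs. Let $Z_T(f)$ be the set of endpoints of paths with flow $f$. The flow is *accepted* if $Z_T(f)$ contains an accepting state.

For a table of infinite depth, the paths using only T1 describe exactly the explanations in Definition 1. The other transitions describe what the surplus can buy. It pays for a jump after a long history, and an idle cycle allows any number of bits to be collected without affecting the flow.

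**Proposition 3 (Bounded Search).** Put $\ell(f)=M+(|f|+1)|X||W|$, and let $T$ have depth at least $\ell(f)$. Suppose that a path with flow $f$ ends over $(x,w)$. Then either all its states are history states of length less than $\ell(f)$, or
$$(x,w)^\star\in Z_{T|_{\ell(f)}}(f).$$
In particular, $\mathfrak A_T$ accepts $f$ if and only if $\mathfrak A_{T|_{\ell(f)}}$ does.

*Proof.* Suppose that the first alternative fails. Until a free state is visited, the length grows by at most one per transition. Consider the first state that is free or has length $\ell(f)$. If it is free, it was entered by T3.

Otherwise, for each $j=M,\dots,\ell(f)$, take the first position at which the length is $j$. There are more than $(|f|+1)|X||W|$ such positions. Two of them therefore have the same configuration and the same number of emitted flow symbols. The segment between them has empty output and contains an observed move. Since jumps preserve configurations, this configuration is idle, and T3 applies there.

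In both cases a prefix of the path within depth $\ell(f)$ ends where T3 applies. Take that transition, and follow the remaining underlying moves among free states. ∎

### C. Ordering the Sets of Explanations

Let $T$ have infinite depth and let $Z=Z_T(f)$. Define $\operatorname{gen}(Z)$ to consist of the free states of $Z$, together with those history states of $Z$ whose configuration has no free state in $Z$.

By Proposition 3, this set is finite. By T4, all of $Z$ is reachable from it with empty output. If $Z$ contains an accepting state, so does $\operatorname{gen}(Z)$.

**Proposition 4 (Order Representation).** There are an integer $k$ and a map $\varphi$ from the sets $Z_T(f)$ to $\mathbb N^k$ such that $\varphi(Z)\le\varphi(Z')$ implies $Z\subseteq Z'$.

*Proof.* Let $m_0=0$ and $m_{i+1}=M(m_i+1)$. The *level* of a finite set of histories is the least $i$ such that all its members have length less than $m_i$. Each level contains finitely many sets.

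Enumerate all finite sets of histories twice, both times by increasing level, but in opposite orders within each level. Let $e(A)\in\mathbb N^2$ be the pair of positions of $A$. Then $e(A)\le e(A')$ holds exactly when $A=A'$ or $A$ has a smaller level than $A'$.

For $\tau=(x,w,j)\in X\times W\times\mathbb Z_D$, put
$$Z_\tau=\{\zeta:(x,\zeta)\in\operatorname{gen}(Z),\ w(\zeta)=w,\ |\zeta|\equiv j\ (\mathrm{mod}\ D)\}.$$
The *color* of $Z$ records its free states and the parity of the level of each $Z_\tau$. There are finitely many colors. Let $\varphi(Z)$ consist of a unit vector identifying the color, followed by all the pairs $e(Z_\tau)$.

Suppose that $\varphi(Z)\le\varphi(Z')$. The colors agree, so the free states agree. For each $\tau$, either $Z_\tau=Z'_\tau$, or $Z_\tau$ has some level $i$ and $Z'_\tau$ has level at least $i+2$. In the latter case, $Z'_\tau$ contains a history of length at least $M(m_i+1)$, from which T2 leads to every member of $Z_\tau$.

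The set $Z'$ is closed under transitions with empty output. It therefore contains $\operatorname{gen}(Z)$, and hence $Z$. ∎

## V. Synthesis of Keyed Supervisors

### A. Supervisor Synthesis Algorithm

The algorithm searches simultaneously for a certificate and for a refutation.

**Definition 4 (Certificate).** Let $T$ have depth at least $D$. Let $\mathcal R_T$ be the specification that requires $\mathcal R$ and agreement with the zero key of $T$ up to depth $D$. A pair $(T,S)$ is a *certificate* if $T$ has finite depth, $S$ satisfies $\mathcal R_T$, and $\mathfrak A_T$ accepts $F_S(s)$ for every $s\in\mathcal L(S/G)$.

For a given finite $T$, the existence of $S$ is a finite safety game. The information state after an observation $\alpha$ consists of the state of $\mathcal R_T$ and the set
$$K(\alpha)=\{(\delta(s),Z_T(F_S(s))):s\in\mathcal L(S/G),\ P_o(s)=\alpha\}.\tag{2}$$
For a closed-loop flow $f$, the set $Z_T(fo)$ consists of the states reachable from $Z_T(f)$ with output $o$. Hence the next information state is computable from the present one, the observation and the new decision. An information state is safe if every set $Z$ occurring in it contains an accepting state. Solving this game decides whether $S$ exists and, if so, produces a finite-state $S$.

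**Definition 5 (Viable Table).** A table $T$ of finite depth $N$ is *viable* if:

1. $\mathcal R$ can read the records of its zero key up to depth $N$;
2. $\mathfrak A_T$ accepts the flow of every closed-loop string $s$ of its zero key with $M+(|s|+2)|X||W|\le N$.

Viability is decidable. By Proposition 3, restrictions of viable tables are viable, and so is every finite restriction of a solution to Problem 1.

**Algorithm 1.** Given an instance and $b,r,D$, do the following for $N=M,M+1,\dots$.

1. Enumerate the viable tables of depth $N$. If there are none, return "infeasible".
2. Solve the safety game of each viable table.
3. If a certificate is found, return the keyed supervisor of Lemma 1.

### B. Correctness of the Algorithm

**Lemma 1 (Soundness).** A certificate $(T,S)$ yields a solution with budget $(b,r+1/D)$ whose deployed supervisor is $S$. If $S$ is finite-state, the construction is effective. If, in addition, there is no idle configuration, one finite-state machine reading the observations and the key implements the whole family.

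*Proof.* **Construction.** After $n$ observations, the machine has read $b+\lfloor rn\rfloor$ *main* bits and $\lfloor n/D\rfloor$ *auxiliary* bits. It takes them from the key as they become due, which respects the budget.

The machine stores a history $\zeta$ of $T$ with $|\zeta|\equiv n\pmod D$ and a buffer of $\lfloor|\zeta|/D\rfloor$ auxiliary bits. The first $b$ bits determine the initial history, and thereby the sensors and the initial decision.

On an observation $\sigma$, the machine extends $\zeta$ by $\sigma$ and the new main bits. Their number is correct because $rD$ is an integer. It appends the new auxiliary bit, if any, to the buffer and applies the decision $\gamma_{w(\zeta)}$. If the extension would exceed the depth of $T$, it uses defaults forever. After each extension it checks three rules.

(a) If $n=D$ and every key bit read is zero, it behaves as $S$ from then on.

(b) If the buffer begins with the code of $\mathsf{jump}(|\zeta|,\zeta')$ and T2 permits this jump, it deletes the first $(|\zeta|-|\zeta'|)/D$ buffer bits and replaces $\zeta$ by $\zeta'$. It then inspects the buffer again.

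(c) If the buffer begins with the code of $\mathsf{free}(|\zeta|,x)$ and T3 applies to $(x,\zeta)$, it discards the buffer. It repeatedly supplies the decisions of the idle cycle at $(x,w(\zeta))$, storing the auxiliary bits that arrive. After the last observed move of each lap, it checks whether the stored bits begin with a complete self-delimiting description of a finite list of decisions. Once they do, it plays that list, one decision per observation.

In (c), the machine switches permanently to defaults if an observation departs from the cycle, a listed decision is forbidden by $\mathcal H$, or the list is exhausted.

Rule (b) preserves the congruence of lengths, the required buffer size and the state of $\mathcal H$. Every key therefore gives a supervisor satisfying $\mathcal H$. By rule (a) and the definition of $\mathcal R_T$, the zero key gives $S$. If $S$ is finite-state, only rule (c) needs unbounded memory.

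**Opacity.** It suffices to realize each path of $\mathfrak A_T$ by a key and a closed-loop string with the same flow and final plant state. Consider the part of the path before its first free state, or the whole path if it has none. Choose the main bits to be those of its initial history, followed by those added by its T1 transitions.

Suppose that the $i$th jump in this part leads from a history of length $\lambda_i$ to $\zeta_i$. By T2 and (1), its instruction has length at most
$$2\log_2\lambda_i+\frac{c\lambda_i}{M}\le\frac{\lambda_i}{2D}\le\frac{\lambda_i-|\zeta_i|}{D}.$$
Pad it to exactly $(\lambda_i-|\zeta_i|)/D$ bits, and start the auxiliary stream with these padded words in order. Follow them by $\mathsf{stop}$ if the path has no free state. Otherwise follow them by $\mathsf{free}(\lambda,x)$, where the first T3 transition is taken at length $\lambda$ and plant state $x$.

The first auxiliary bit is 1, so (a) does not apply. After $i-1$ jumps, exactly the first $i-1$ padded words have been deleted. When the length next equals $\lambda_i$, the buffer holds $\lfloor\lambda_i/D\rfloor$ bits and thus contains the $i$th word. Prefix-freeness prevents any other instruction from being executed. The machine therefore performs exactly the prescribed jumps. It may perform one before some unobserved events that precede it on the path, but this changes neither the sensors nor the decision in force.

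This finishes the argument if there is no free state. Otherwise, by (1), the instruction $\mathsf{free}(\lambda,x)$ fits into the $\lfloor\lambda/D\rfloor$ buffer bits available when it is due. Let the auxiliary bits arriving afterwards describe the decisions of all remaining observed moves on the path. At the T3 transition, insert exactly as many laps of the idle cycle as are needed to read this description. The laps emit nothing and restore the configuration. The machine then reproduces the remaining moves. ∎

**Lemma 2 (Completeness).** Let $T$ have infinite depth. Suppose that its zero key $S$ satisfies $\mathcal R$ and that $\mathfrak A_T$ accepts every flow of $S$. Then there is a supervisor $S'$ such that $(T|_N,S')$ is a certificate for all sufficiently large $N$.

*Proof.* **A finite memory.** For $\alpha\in\Sigma_o^*$, let $v(\alpha)$ be the state of $\mathcal R_T$ after the record of $S$, and define $K(\alpha)$ by (2). Let $\psi(x,Z)$ consist of a unit vector identifying $x$, followed by $\varphi(Z)$. Let $U(\alpha)$ be the upward closure of $\psi(K(\alpha))$. By Dickson's lemma, a finite subset $K_0(\alpha)\subseteq K(\alpha)$ gives the same upward closure.

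Apply Fact 1 separately for each value of $v$. We obtain a finite set $A\subseteq\Sigma_o^*$ and a map $\alpha\mapsto\widehat\alpha\in A$ with
$$v(\widehat\alpha)=v(\alpha),\qquad U(\alpha)\subseteq U(\widehat\alpha).$$
We may assume that $\epsilon\in A$ and that the map fixes $A$. By Proposition 4,
$$\text{for each }(x,Z)\in K(\alpha)\text{ there is }(x,Z')\in K_0(\widehat\alpha)\text{ with }Z'\subseteq Z.\tag{3}$$

Let $S'$ have memory set $A$ and initial memory $\epsilon$. In memory $\alpha$ it applies $S(\alpha)$, and on observing $\sigma$ it moves to $\widehat{\alpha\sigma}$. The map preserves $v$ and hence the decision. Thus $S'$ satisfies $\mathcal R_T$.

**A finite depth.** We select finitely many paths of $\mathfrak A_T$. First use (3) to choose $(x_0,Z)\in K_0(\epsilon)$ with $Z\subseteq Z_T(F_S(\epsilon))$. For each state of $\operatorname{gen}(Z)$, select a path reaching it with flow $F_S(\epsilon)$.

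Next take $\alpha\in A$, $(x,Z)\in K_0(\alpha)$ and $\sigma\in S(\alpha)$ with $x'=\delta(x,\sigma)$ defined. Put $\alpha'=\alpha P_o(\sigma)$. Let $o$ be the contribution of $\sigma$ to the flow when the old and new decisions are $S(\alpha)$ and $S(\alpha')$. This is also its contribution under $S'$ in memory $\alpha$.

By (2), $Z=Z_T(f)$, where $f$ is the flow of a string of $S/G$ with observation $\alpha$ and endpoint $x$. Hence $(x',Z_T(fo))\in K(\alpha')$. Use (3) to choose
$$(x',Z')\in K_0(\widehat{\alpha'})\quad\text{with}\quad Z'\subseteq Z_T(fo).$$
Every state of $\operatorname{gen}(Z')$ is reachable with output $o$ from $Z$, and therefore from $\operatorname{gen}(Z)$. Select one such path for each of these states.

Let $N\ge D$ bound the lengths of all histories on the selected paths. Induction on $s\in\mathcal L(S'/G)$ now gives the following invariant. If the memory after $s$ is $\alpha$, then some $(\delta(s),Z)\in K_0(\alpha)$ satisfies
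$$\operatorname{gen}(Z)\subseteq Z_{T|_N}(F_{S'}(s)).$$
The first selection is the basis and the second is the induction step. By hypothesis $Z$ contains an accepting state, so $\operatorname{gen}(Z)$ does too. Thus $(T|_N,S')$ is a certificate. ∎

**Theorem 1.** For every instance, $b\in\mathbb N$, rational $r\ge0$ and positive integer $D$ with $rD\in\mathbb N$, Algorithm 1 terminates. It either correctly reports that $(b,r)$ is infeasible, or returns a solution with budget $(b,r+1/D)$ and a finite-state deployed supervisor. Under observation-triggered issuance, the entire returned keyed supervisor is finite-state.

*Proof.* A solution has viable restrictions of every depth, so the answer "infeasible" is correct. The other answer is correct by Lemma 1.

Suppose that the algorithm never stops. The viable tables then form an infinite, finitely branching tree under restriction. König's lemma gives a table $T$ of infinite depth all of whose finite restrictions are viable. Its zero key satisfies $\mathcal R$, and every flow of that key is accepted by $\mathfrak A_T$. By Lemma 2, the safety game of $T|_N$ is won for all large $N$. The algorithm therefore stops, a contradiction. ∎

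The limit table in this proof need not solve Problem 1. Lemma 2 requires only acceptance by $\mathfrak A_T$, which survives the limit because of Proposition 3.

**Theorem 2.** Given an instance and $b$, it is decidable whether $\rho(b)<\infty$. If so, for every positive integer $D$ one can compute an interval of length at most $2/D$ containing $\rho(b)$. One can also compute a solution with $b$ initial bits, rate at most $\rho(b)+2/D$, and a finite-state deployed supervisor.

*Proof.* Run Algorithm 1 with $r=|\Sigma_c|$. By Proposition 1, the answer "infeasible" implies $\rho(b)=\infty$, while a returned solution implies that $(b,|\Sigma_c|)$ is feasible.

In the second case, run the algorithm with $r=j/D$ for $j=0,1,\dots$, until it first returns a solution. This happens for some $j\le D|\Sigma_c|$. Feasibility is monotone in $r$, so
$$\frac{j-1}{D}\le\rho(b)\le\frac{j+1}{D}.$$
The returned solution has rate $(j+1)/D$. ∎

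### C. An Explicit Horizon

The preceding argument gives no bound on $N$. For the main mechanism of [1], such a bound is available. Let $V$ be the set of non-initial states of $\mathcal R$, and put
$$B=|V|\,2^{|X|2^{|X||W|}},\qquad H=(2DM)^B.$$
Under observation-triggered issuance, a string and its explanations contain equally many observations. A table of depth $H$ therefore determines the intruder's estimate for every string with at most $H$ observations.

**Theorem 3.** Assume observation-triggered issuance. Let $T$ have depth $H$. Suppose that its zero key $S$ obeys $\mathcal R$ up to depth $H$ and meets the opacity condition on all strings with at most $H$ observations. Then $T$ belongs to a certificate, so $(b,r+1/D)$ is feasible.

*Proof.* Let $Y(s)$ be the set of configurations at the ends of T1-paths with flow $F_S(s)$. The *summary* of an observation $\alpha$ consists of the state of $\mathcal R$ and
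$$\{(\delta(s),Y(s)):s\in\mathcal L(S/G),\ P_o(s)=\alpha\}.$$
There are at most $B$ summaries. Put $n_0=0$ and $n_i=(2DM)^i$ for $1\le i\le B$. These numbers are multiples of $D$, and $n_j\ge M(n_i+1)$ for $i<j$.

Let $S'$ store a word $\alpha$, apply $S(\alpha)$, and append each observation to $\alpha$. Whenever the length reaches some $n_j$ and the prefix of length $n_i<n_j$ has the same summary, it cuts $\alpha$ back to that prefix. By the pigeonhole principle, a cut occurs at length $H$ at the latest. Cuts preserve the state of $\mathcal R$, and none occurs before $n_1>D$. Hence $S'$ satisfies $\mathcal R_T$.

For each $s'\in\mathcal L(S'/G)$ with stored word $\alpha$, we maintain a string $s\in\mathcal L(S/G)$ with $P_o(s)=\alpha$ and $\delta(s)=\delta(s')$. We require every endpoint of a T1-path with flow $F_S(s)$ to lie in $Z_T(F_{S'}(s'))$. Initially $s=s'=\epsilon$, and appending the same event to both strings preserves the requirement.

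At a cut, equality of summaries supplies a replacement for $s$ with the shorter observation, the same plant state and the same set $Y$. The old T1-endpoints have length $n_j$, and the new ones have length $n_i$. Each new endpoint is thus reached from an old one by T2, and the requirement is preserved.

Some T1-endpoint for $s$ is accepting by hypothesis. Hence $(T,S')$ is a certificate. ∎

Under this mechanism it is therefore enough to solve the games of the tables of depth $H$. If all are lost, $(b,r)$ is infeasible. The running time is elementary, though far from practical. For a fixed instance, fixed $b$ and $r\le|\Sigma_c|$, the horizon is polynomial in the precision $D$.

## VI. From Unknown Keys to Public Supervisors

So far the key has measured an assumed ignorance. To create that ignorance by tossing private coins, the designer must be able to deploy any key.

**Definition 6 (Public Solution).** A keyed supervisor $\mathcal S$ is a *public solution* if every $S_\kappa$ satisfies $\mathcal R$ and is opaque against $\mathcal S$.

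### A. Plants with a Secret Mode

An instance has an *observed secret mode* if:

- every nonempty plant string begins with one of two uncontrollable events $e_s,e_c\in\Sigma_o\setminus\Sigma_a$;
- $\delta(s)\in X_S$ exactly when $s$ begins with $e_s$;
- $\mathcal R=\mathcal H$, and this specification prescribes the initial decision.

This is initial-state opacity for a supervisor that knows which task it is running. Its remaining observations may be incomparable with the intruder's, as in Example 1.

**Theorem 4.** For an instance with an observed secret mode, a budget is feasible if and only if it admits a public solution. Consequently, Theorems 1 and 2 hold for public solutions of these instances.

*Proof.* A public solution solves Problem 1. Conversely, given a solution, let $S'_\kappa$ agree with $S_{\mathbf 0}$ on observations beginning with $e_s$, and with $S_\kappa$ elsewhere. The sensors and the initial decision are common to all keys, so every $S'_\kappa$ satisfies $\mathcal R$. The budget is unchanged.

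The non-secret strings and their flows are also unchanged. Under every key, the secret strings and their flows are those of $S_{\mathbf 0}$, and so they have non-secret explanations. Each non-secret string explains itself. The transformation is effective and preserves finite-state implementations. ∎

### B. Limits of the Results

The next theorem shows that the slack in Theorem 1 and the observability of the mode in Theorem 4 are both needed. It adapts the chains of indistinguishable inputs used by Berwanger and van den Bogaard [14]. We repeat their consensus test so that a single disagreement forces a positive key rate.

**Theorem 5.** Fix any of the three mechanisms. From a deterministic Turing machine one can construct an instance with an observed secret mode, in which $(0,1)$ is feasible and the following statements hold.

1. If the machine does not halt on the blank tape, $(0,0)$ is feasible.
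2. If it halts, $\inf_b\rho(b)>0$.
3. Suppose that the mode events are removed from $\Sigma_o$. Then a public solution exists with budget $(0,0)$ if the machine does not halt, and with no budget if it halts.

In particular, for each fixed $b$, it is undecidable whether $\rho(b)=0$ and whether $(b,0)$ is feasible.

*Proof.* **Construction.** Use a machine with a one-way infinite tape and distinct initial and halting states. Encode its instantaneous descriptions on finite tape segments as words over an alphabet $\Delta$. Write $u\vdash v$ if $v$ is the successor of $u$ on the same segment. Halting descriptions have no successor.

Call the pairs $(u,u)$, and the pairs $(v,u)$ with $u\vdash v$, *questions*. They form a regular language over $\Delta\times\Delta$. Take a deterministic automaton for this language that also records whether the first component is a blank-tape initial description or a halting description.

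Each mode of the plant runs a copy of this automaton in repeated rounds. A letter $(y,z)$ becomes an event $\langle y,z\rangle\in\Sigma_a\setminus\Sigma_o$. It is followed by $y$ in the secret mode and by $z$ in the cover mode, where $\Delta\subseteq\Sigma_o\setminus\Sigma_a$. After a complete question, the event $\#\in\Sigma_o\cap\Sigma_a$ may occur. It is followed by $c_0$ or $c_1$, which starts the next round. These are the only controllable events, and they belong to $\Sigma_a\setminus\Sigma_o$.

There are two exceptions, both in the secret mode: $c_1$ after an initial first component, and $c_0$ after a halting first component. They lead instead to a state with a self-loop $\bot\in\Sigma_a\setminus\Sigma_o$. This event never occurs in the cover mode, so it reveals the secret.

Both specifications prescribe $\Sigma_o$ and require each decision to enable exactly one of $c_0,c_1$, initially $c_0$. The index enabled after $\#$ is the supervisor's *answer*. All supervisors constructed below enable $c_0$ after every other observation.

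For budget $(0,1)$, answer 1 in the secret mode exactly on halting descriptions, and answer with the newest key bit in the cover mode. Then $\bot$ never occurs, and every secret flow is reproduced in the cover mode under some key.

**Part 1.** In both modes, answer 1 exactly when the description observed in the current round leads by $\vdash^*$ to a halting description. By determinism, the two components of a question receive the same answer. Initial descriptions receive 0 and halting descriptions receive 1, so $\bot$ never occurs. Every secret string has a corresponding cover string with the same visible events and the same decisions at the same positions. Their flows agree.

**Part 2.** Let $u_0\vdash\cdots\vdash u_t$ be a halting computation on $m$ cells, and consider a solution with budget $(b,r)$. We build a secret run of $S_{\mathbf 0}$, one round at a time. After each round there is exactly one cover string with the same $\Sigma_a$-projection. A key *survives* if it permits that string. Opacity requires a surviving key.

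Given the earlier rounds, the next answer of $S_{\mathbf 0}$ depends only on the first component of the question. To avoid $\bot$, it must be 0 on $u_0$ and 1 on $u_t$. It therefore differs on some $u_i$ and $u_{i+1}$.

In the cover mode, the questions $(u_i,u_i)$ and $(u_{i+1},u_i)$ give the same observation. Each key survives at most one of them. We can thus choose a question that at least halves the uniform measure of the surviving keys.

After $k$ rounds this measure is at most $2^{-k}$. The surviving set is nonempty and is determined by at most $b+r(1+k(m+1))$ bits. Hence
$$b+r(1+k(m+1))\ge k\qquad\text{for all }k.$$
It follows that $r\ge1/(m+1)$, independently of $b$.

**Part 3.** The supervisor of part 1 does not use the mode, so it remains a solution when the machine does not halt.

Suppose that the machine halts and a public solution exists. Let $A_i$ be the set of first-round answers given to $u_i$ under the various keys. Every key must avoid $\bot$, so $A_0=\{0\}$ and $A_t=\{1\}$. Opacity of every key on the question $(u_{i+1},u_i)$ gives $A_{i+1}\subseteq A_i$. This is a contradiction. ∎

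## VII. Conclusion

The a priori known and a priori unknown settings are the two ends of a scale measured in key bits per observation. For each given initial key length, the least rate needed for opacity under a regular safety specification is computable to any precision, without assumptions on the event sets. For plants with an observed secret mode, this yields public supervisors with nearly optimal consumption of private randomness. Exact comparison with rate zero is undecidable.

We leave open whether $\inf_b\rho(b)$ is computable. Theorem 2 provides upper bounds converging to it, but no stopping rule. The complexity of the approximation and its extension to nonblocking specifications are also open.

## References

[1] B. Cui, Z. Ma, A. Giua and X. Yin, "Opacity enforcing supervisory control with a priori unknown supervisors," arXiv:2604.04070, 2026.

[2] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

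[3] Y. Tong, Z. Li, C. Seatzu and A. Giua, "Current-state opacity enforcement in discrete event systems under incomparable observations," *Discrete Event Dynamic Systems*, 28, 2018.

[4] J. Dubreil, P. Darondeau and H. Marchand, "Supervisory control for opacity," *IEEE Trans. Automatic Control*, 55, 2010.

[5] X. Yin and S. Lafortune, "A uniform approach for synthesizing property-enforcing supervisors for partially-observed discrete-event systems," *IEEE Trans. Automatic Control*, 61, 2016.

[6] Y. Xie, X. Yin and S. Li, "Opacity enforcing supervisory control using non-deterministic supervisors," arXiv:2010.10149, 2020.

[7] R. Tai, L. Lin, Y. Zhu and R. Su, "Privacy-preserving co-synthesis against sensor-actuator eavesdropping intruder," arXiv:2104.14919, 2021.

[8] O. Kupferman, O. Leshkowitz and N. Shamash Halevy, "Synthesis with privacy against an observer," arXiv:2411.08635, 2024.

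[9] C. E. Shannon, "Communication theory of secrecy systems," *Bell System Technical Journal*, 28, 1949.

[10] Y. Emek, P. Fraigniaud, A. Korman and A. Rosén, "Online computation with advice," *Theoretical Computer Science*, 412, 2011.

[11] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," *Proc. LICS*, 2001.

[12] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," *Proc. CSL*, 2010.

[13] D. Maclagan, "Antichains of monomial ideals are finite," *Proc. American Mathematical Society*, 129, 2001; arXiv:math/9909168.

[14] D. Berwanger and M. van den Bogaard, "Consensus game acceptors and iterated transductions," arXiv:1501.07131, 2015.

[15] P. Gács, "Every sequence is reducible to a random one," *Information and Control*, 70, 1986.

## Appendix

**Proof of Proposition 1.** Identify $\Gamma$ with $\{0,1\}^{|\Sigma_c|}$. Let $S$ satisfy $\mathcal R$, and extend it arbitrarily to $\Sigma^*$. Let the first $b$ key bits select a sensor set and an initial decision allowed by $\mathcal H$, with the zero string selecting those of $S$.

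After an observation $\alpha$ of length $n\ge1$, add the $n$th subsequent block of $|\Sigma_c|$ key bits to $S(\alpha)$, bitwise modulo two. Apply the result if $\mathcal H$ permits it, and the default otherwise. This family has budget $(b,|\Sigma_c|)$, and its zero key gives $S$.

Every finite record allowed by $\mathcal H$ that starts with a selectable pair occurs under some key. Whether a string belongs to a closed loop, and its flow there, depend only on the corresponding record. The family therefore contains every explanation that starts with a selectable pair.

For part 1, take the deployed supervisor and the initial selection of the given solution. For part 2, make all allowed pairs selectable, which takes at most $|\Sigma|+|\Sigma_c|$ bits. The converse in part 2 holds because adding hypotheses preserves opacity. ∎

**Proof of Proposition 2.** We use an allocation in the spirit of [15]. Arrange the finite restrictions of members of $\mathcal K$ in a forest, ordered by extension, and write $d(y)$ for the depth of a node. Put $k(n)=b'+\lfloor(r+\eta)n\rfloor$ and
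$$\mu(y)=\sum_{z\text{ extends or equals }y}2^{-k(d(z))}.$$
The total weight of the roots is at most
$$\sum_{n\ge0}2^{b+rn-k(n)}\le\frac{2^{b-b'+1}}{1-2^{-\eta}}\le1.$$

We partition the bit strings of length $k(n)$ among the nodes of depth $n$, giving $y$ at least $\lfloor\mu(y)2^{k(n)}\rfloor\ge1$ strings. The displayed bound makes this possible at depth zero. The strings assigned to $y$ have at least
$$\bigl(\mu(y)-2^{-k(n)}\bigr)2^{k(n+1)}=\sum_{y'\text{ child of }y}\mu(y')2^{k(n+1)}$$
extensions of length $k(n+1)$. These suffice for the children of $y$, and any left over are given to one child.

Each key now determines a branch, and hence a supervisor satisfying $\mathcal H$. The resulting family has budget $(b',r+\eta)$. It has the same finite restrictions as $\mathcal K$, and therefore gives the same estimates. By König's lemma, some key determines $S$. Relabel this key as $\mathbf 0$. ∎
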